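\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\RSS}{\mathrm{RSS}}
\DeclareMathOperator{\avg}{avg}
\newcommand{\cI}{\mathcal I}
\newcommand{\tI}{\tilde{\mathcal I}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}

\title{Transformed $\ell_1$ Regularizations for Robust Principal Component Analysis: Fast Rates for Every Shape Parameter and the Oracle Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
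Robust Principal Component Analysis (RPCA) separates noisy, incomplete data into a low-rank matrix and sparse outliers. Zhao, Zhang, Wang and Lou penalize both components by the transformed $\ell_1$ (TL1) function. For rank $r_0$, total dimension $d$ and $n$ clean observations, their error bound has order $r_0d\log d/n$ when TL1 resembles the nuclear norm, but only $r_0\sqrt{d\log d/n}$ when it resembles the rank. They ask whether the latter bound can be sharpened, and whether the rank and the outlier set can be recovered exactly. We answer both questions for the same estimator and the same unknown non-uniform sampling. With a different weight on the penalty, the fast rate holds for every value of the shape parameters, whereas the earlier weight provably gives the slow rate. For small shape parameters and under signal strength conditions, every global minimizer has the true rank and the true outlier set. It also agrees, up to an explicit bias, with the least squares estimator of an oracle who knows both. For well-spread matrices of bounded rank this requires only $n\gtrsim d\log d$ and tolerates a constant fraction of outliers in each row and column, with arbitrary positions and signs. The resulting error is proportional to the noise level and does not depend on the number of outliers.
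\end{abstract}

\noindent\textbf{Keywords:} Robust principal component analysis, Transformed $\ell_1$ regularization, General sampling distribution, Oracle property, Non-asymptotic upper bound.

\section{Introduction}
Large data matrices are often close to low rank, apart from a few grossly wrong entries. Such entries can ruin ordinary principal components. Robust Principal Component Analysis (RPCA) therefore models the data as the sum of a low-rank matrix $L_0$ and a sparse matrix $S_0$ and estimates both. Without noise, a convex program built from the nuclear norm and the $\ell_1$ norm separates them exactly under incoherence conditions \cite{CLMW,CSPW}.

With noise and missing entries, there are two kinds of guarantee for convex programs. Klopp et al.~\cite{KLT} assume only bounded entries, and they allow unknown non-uniform sampling and arbitrary outlier positions. For rank $r_0$, $s_0$ outliers, total dimension $d$ and $n$ clean observations, their mean squared error has order $(r_0d+s_0)\log d/n$. It does not vanish with the noise. Chen et al.~\cite{CFMY} obtain an error proportional to the noise level for incoherent matrices. At bounded rank they require $n\gtrsim d\log^6d$ uniform samples and an outlier fraction $O(1/\log d)$, with random positions and random signs.

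Nonconvex penalties aim at more: the oracle property \cite{FanLi}, that is, recovery of the true structure together with the accuracy of an estimator that knows it. Without outliers, Klopp \cite{Klopp11} controls the rank of a rank-penalized estimator under known uniform sampling. Gui and Gu \cite{GuiGu} prove an oracle property when the concavity of the penalty is smaller than the curvature of the loss. With outliers, Sagan and Mitchell \cite{SM} analyze proximal iterations for weakly convex penalties under restricted isometry and orthogonality hypotheses, and Wang and Wei \cite{WW} analyze thresholding iterations under uniform sampling.

The closest work is that of Zhao, Zhang, Wang and Lou \cite{ZZWL}. Following \cite{ZWL}, they apply the transformed $\ell_1$ (TL1) penalty to both components in the model of \cite{KLT}. A shape parameter moves TL1 between $\ell_1$ and $\ell_0$. Near $\ell_1$ they recover the rate of \cite{KLT}. Near $\ell_0$ they bound the estimated rank by $O(r_0)$, but the error bound deteriorates to $r_0\sqrt{d\log d/n}$. They leave open both a sharper bound in this regime and the oracle property.

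We settle these two problems without changing the estimator. Our \textbf{contributions} are three-fold:
\begin{enumerate}[leftmargin=*]
\item \textbf{Error bound for every shape:} The fast rate holds for all shape parameters once the penalty is tuned through its threshold. A lower bound shows that the slow rate in \cite{ZZWL} is caused by the tuning used there (Section~\ref{sec:error}).
\item \textbf{Exact rank:} Rank control costs nothing in the rate, and the rank is found exactly when the smallest nonzero singular value exceeds the error level by a constant factor. Incoherence is not needed (Section~\ref{sec:card}).
\item \textbf{Oracle property:} Under signal strength conditions, every global minimizer identifies the rank and the outliers and essentially equals the oracle least squares estimator. Unlike in \cite{CFMY}, the sampling is unknown and non-uniform and the outliers are deterministic. For well-spread matrices of bounded rank, $n\gtrsim d\log d$ samples suffice and a constant outlier fraction is allowed (Section~\ref{sec:card}).
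\end{enumerate}

Several ideas in the proofs are borrowed. Indexing a concave penalty by its threshold follows Zhang and Zhang \cite{ZZ}, and viewing an outlier penalty as a robust loss follows She and Owen \cite{SO}. We also use restricted strong convexity as in \cite{Klopp14}, leave-one-out arguments as in \cite{DC,CFMY}, sign-pattern counting as in \cite{SAJ}, and a discrepancy bound of the type in \cite{FO}. The main new steps are Lemma~\ref{lem:gap}, which deals with the entrywise constraint, and Lemma~\ref{lem:growth}, which proves quadratic growth of a truncated loss around the oracle estimator.

\section{Proposed approach}
\subsection{Problem setup}
We work in the model of \cite{KLT,ZZWL}. Let $L_0,S_0\in\mathbb R^{m_1\times m_2}$ be deterministic, with entries at most $\zeta$ in absolute value. Let $\tI=\supp(S_0)$ and $s_0=|\tI|$, and let $\cI$ be the complement of $\tI$. The data are
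\[
Y_i=\langle T_i,L_0+S_0\rangle+\sigma\xi_i,\qquad i=1,\dots,N=n+s_0,
\]
where $T_i$ is the indicator matrix of one cell $(k,l)$. The $n$ clean observations, indexed by $\Omega$, have cells drawn independently from an unknown distribution $(\pi_{kl})$ on $\cI$. Each cell of $\tI$ is observed once. Let $\alpha$ be the smallest number such that every row of $S_0$ has at most $\alpha n/m_1$ nonzero entries and every column has at most $\alpha n/m_2$.

\textbf{Notations:} Put $d=m_1+m_2$ and $m=m_1\wedge m_2$. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. We write $\|A\|$, $\|A\|_*$, $\|A\|_F$ and $\|A\|_\infty$ for the spectral, nuclear, Frobenius and maximum entry norms, and $|x|$ for the Euclidean norm of a vector. A bar denotes the normalization $\bar A=A/\sqrt{m_1m_2}$. The symbols $\avg_k$, $\avg_l$ and $\avg$ denote averages over all rows, columns and cells. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\nu$ and $c_1$ from the assumptions below.

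\subsection{Problem formulation}
The estimator of \cite{ZZWL} is any global minimizer $(\hat L,\hat S)$, over $\|L\|_\infty\le\zeta$ and $\|S\|_\infty\le\zeta$, of
\begin{equation}\label{eq:Q}
Q(L,S)=\frac1N\sum_{i=1}^N\big(Y_i-\langle T_i,L+S\rangle\big)^2+\lambda_1\sum_j\frac{(a_1+1)\sigma_j(L)}{a_1+\sigma_j(L)}+\lambda_2\sum_{k,l}\frac{(a_2+1)|S_{kl}|}{a_2+|S_{kl}|}.
\end{equation}
Here $a_1,a_2>0$ are the shape parameters and $\lambda_1,\lambda_2>0$ are the weights. Set
\[
\bar a=\frac{a_1}{\sqrt{m_1m_2}},\qquad h=\lambda_1(a_1+1),\qquad p(t)=\frac{ht}{\bar a+t},\qquad q(t)=\frac{N\lambda_2(a_2+1)t}{a_2+t}.
\]
The two penalties in \eqref{eq:Q} are then $P(L):=\sum_jp(\sigma_j(\bar L))$ and $N^{-1}\sum_{k,l}q(|S_{kl}|)$.

We propose to tune \eqref{eq:Q} through the \emph{thresholds} $\tau,\theta>0$ defined by $p(\tau)=\tau^2$ and $q(\theta)=\theta^2$. Equivalently,
\[
\lambda_1=\frac{\tau(\bar a+\tau)}{a_1+1},\qquad \lambda_2=\frac{\theta(a_2+\theta)}{N(a_2+1)}.
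\]
Since $p$ is increasing and $p(t)/t$ is decreasing, $p$ is subadditive and
\begin{equation}\label{eq:sandwich}
\min\{\tau t,\tau^2\}\le p(t)\le\max\{\tau t,\tau^2\}.
\end{equation}
The same holds for $q$ and $\theta$. The shape parameter does not appear in \eqref{eq:sandwich}.

\section{Theoretical properties}
The following assumptions are in force throughout.

\begin{assumption}\label{as:1}
There is $\nu\ge1$ such that $1/(\nu|\cI|)\le\pi_{kl}\le\nu/|\cI|$ on $\cI$.
\end{assumption}
\begin{assumption}\label{as:2}
The $\xi_i$ are i.i.d., independent of the $T_i$, centered, of variance one, and $\mathbb E\exp(|\xi_i|/c_1)\le e$.
\end{assumption}
\begin{assumption}\label{as:3}
$s_0\le n$, $N\le m_1m_2$, and $n\ge Cd\log d$ for a large enough $C$.
\end{assumption}

The first two assumptions and the lower bound on $n$ are those of \cite{ZZWL}. The rest says that at most half of the data are corrupted and that the sampling ratio is at most one. In particular $\pi_{kl}\asymp1/(m_1m_2)$ on $\cI$. Define
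\[
\omega=1+\frac{m\log^2d}{n},\qquad \varepsilon_n=(\sigma\vee\zeta)\sqrt{\frac{\omega d}{n}},\qquad R=\zeta(\sigma\vee\zeta)\frac{s_0+\log d}{n}.
\]
We always have $\omega\lesssim\log d$, and $\omega\le2$ once $n\ge m\log^2d$. In each statement below, the conclusion holds for all global minimizers at once with probability at least $1-1/d$. The proofs are in Appendix~\ref{app}.

\subsection{Error bound analysis}\label{sec:error}

\begin{theorem}\label{thm:error}
Let $a_1,a_2>0$ be arbitrary. Suppose that, for a large enough $C$, we have $\tau\ge C\varepsilon_n$ and
\begin{equation}\label{eq:lam2}
\lambda_2\ge C\,\frac{a_2+\zeta}{a_2+1}\cdot\frac{\zeta+\sigma\log d}{N}.
\end{equation}
Then
\begin{equation}\label{eq:error}
\frac{\|\hat L-L_0\|_F^2}{m_1m_2}\lesssim\sum_j\min\big\{\tau^2,\ p(\sigma_j(\bar L_0))\big\}+R.
\end{equation}
\end{theorem}

In our notation, the leading term of the low-rank error theorem in \cite[Section 3.1]{ZZWL} is $\min\{P(L_0),\rank(L_0)(h/\bar a)^2\}$. Since $\tau\le h/\bar a$, the sum in \eqref{eq:error} is never larger. More importantly, that theorem requires
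\begin{equation}\label{eq:old}
h\gtrsim(\bar a+\zeta)(\sigma\vee\zeta)\sqrt{d\log d/n},
\end{equation}
whereas Theorem~\ref{thm:error} requires only $h\gtrsim(\bar a+\varepsilon_n)\varepsilon_n$.

\begin{corollary}\label{cor:fast}
Assume \eqref{eq:lam2} and take $\lambda_1=C\varepsilon_n(\bar a+\varepsilon_n)/(a_1+1)$ with $C$ large enough.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\rank(L_0)\le r_0$ with $r_0\ge1$, then for every $a_1,a_2>0$,
\[
\frac{\|\hat L-L_0\|_F^2}{m_1m_2}\lesssim(\sigma\vee\zeta)^2\,\frac{\omega r_0d+s_0}{n}.
\]
\item If $\|\bar L_0\|_*\le\gamma$ and $a_1\ge\varepsilon_n\sqrt{m_1m_2}$, then the same error is $\lesssim\gamma\varepsilon_n+R$.
\end{enumerate}
\end{corollary}

Part (i) replaces the three regimes of \cite{ZZWL} by a single rate. When $\sigma\asymp\zeta$, $s_0\lesssim r_0d\le n$ and $n\ge m\log^2d$, it matches the minimax lower bound of \cite{KoLT}. For the nuclear norm without outliers, the logarithm was already removed in \cite{LW}; the point here is the uniformity in $a_1$. Part (ii) widens the range $a_1\gtrsim\sqrt{m_1m_2}$ of \cite{ZZWL}.

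The dependence on $\tau$ in \eqref{eq:error} is sharp.

\begin{proposition}\label{prop:lower}
Let $s_0=0$ and $C\varepsilon_n\le\tau\le\zeta$. Assume \eqref{eq:lam2} with $(\sigma\vee\zeta)\log d$ in place of $\zeta+\sigma\log d$, as in \cite{ZZWL}. Then there is a rank-one $L_0$ for which $\|\hat L-L_0\|_F^2/(m_1m_2)\gtrsim\tau^2$.
\end{proposition}

If $\bar a\le\sqrt h$, then $\tau^2\asymp h$. Under \eqref{eq:old} the worst-case error is then at least of order $\zeta(\sigma\vee\zeta)\sqrt{d\log d/n}$. The slow rate therefore cannot be removed by a better analysis of the old weight.

\subsection{Sparsity and low-rankness}\label{sec:card}
From now on $\rank(L_0)=r_0\ge1$.

\begin{theorem}[Low-rankness]\label{thm:rank}
Assume \eqref{eq:lam2}. Put $\eta=\varepsilon_n^2+(1+\alpha)(\sigma\vee\zeta)\bar a$ and $\mathcal E=r_0\eta+R$. For a large enough $C$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
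\item If $h\ge C\eta$, then $\rank(\hat L)\le r_0+C\mathcal E/h$.
\item If $C\mathcal E\le h\le\sigma_{r_0}(\bar L_0)^2/C$, then $\rank(\hat L)=r_0$ and $\|\hat L-L_0\|_F^2/(m_1m_2)\lesssim\mathcal E$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rank}
If $a_1\le\sigma\vee\zeta$, then $\mathcal E\lesssim(\sigma\vee\zeta)^2(\omega r_0d+s_0)/n$. In that case the estimator of Corollary~\ref{cor:fast} also satisfies $\rank(\hat L)\le2r_0+s_0/d$.
\end{corollary}

Thus there is no trade-off between rank and accuracy. These results place no restriction on the positions of the outliers, and $L_0$ may lie on the boundary of the constraint.

Locating the outliers requires more. A bounded matrix can be both sparse and of low rank, so the low-rank signal must be spread out. We measure this by
\[
K=\zeta^2/\sigma_{r_0}(\bar L_0)^2 .
\]
A bound on $K$ implies incoherence of the singular vectors. Also, the weight \eqref{eq:lam2} is too large to detect outliers of size below $\zeta$, so we lower $\theta$ to the noise level. Let $s_{\min}$ be the smallest absolute value of a nonzero entry of $S_0$, with $s_{\min}=\infty$ if $S_0=0$. The \emph{oracle estimator} knows the rank and discards the corrupted observations:
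\begin{equation}\label{eq:oracle}
L^o=\mathop{\arg\min}_{\rank(L)\le r_0,\ \|L\|_\infty\le\zeta}\RSS(L),\qquad \RSS(L)=\sum_{i\in\Omega}\big(Y_i-\langle T_i,L\rangle\big)^2.
\end{equation}

\begin{theorem}[Oracle property]\label{thm:oracle}
There is $\kappa>0$, depending only on $\nu$ and $c_1$, with the following property. Suppose that $\|L_0\|_\infty,\|S_0\|_\infty\le\zeta/2$ and
\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item $\alpha\le\kappa/K$;
\item $\sigma(\sqrt K+\log d)/\kappa\le\theta\le\min\{\kappa\zeta,\ s_{\min}/4\}$;
\item $\theta^2(r_0d\log d+s_0)/(\kappa n)\le h\le\kappa\theta^2/K^2$;
\item $\bar a\le\kappa h/(r_0\zeta)$, $a_2\le\theta$, and $b:=\bar a+a_2\sqrt{s_0/n}\le\kappa\theta/(\sqrt{Kd}\,\log d)$.
\end{enumerate}
Then the minimizer in \eqref{eq:oracle} is unique, and
\begin{gather*}
\rank(\hat L)=r_0,\qquad\supp(\hat S)=\supp(S_0),\qquad\|\hat S-S_0\|_\infty\le2\theta,\\
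\frac{\|\hat L-L^o\|_F^2}{m_1m_2}\lesssim b^2,\qquad\frac{\|L^o-L_0\|_F^2}{m_1m_2}\lesssim\sigma^2\,\frac{\omega r_0d}{n}.
\end{gather*}
\end{theorem}

Condition (B3) can be met exactly when $r_0d\log d+s_0\le\kappa^2n/K^2$, and (B4) holds for all small enough $a_1,a_2$. The bias $b$ tends to zero with $a_1$ and $a_2$. The remaining error contains neither $\zeta$ nor $s_0$. For $\sigma=0$ we get $L^o=L_0$, so the error is $O(b^2)$. This addresses the noise-free gap noted in \cite[Section 3.1]{ZZWL}. The upper bound on the outliers is not essential; see Remark~\ref{rem:unbounded}.

\begin{corollary}\label{cor:oracle}
Let $\|L_0\|_\infty,\|S_0\|_\infty\le\zeta/2$, $\sigma>0$ and $K\le K_0$. There are $c',C'>0$, depending only on $K_0,\nu,c_1$, such that the following holds. Suppose
\[
n\ge C'd\log d,\qquad\alpha\le c',\qquad s_{\min}\wedge\zeta\ge C'\sigma\log d .
\]
Take $\theta=\sigma(\sqrt{K_0}+\log d)/\kappa$, $h=\kappa\theta^2/K_0^2$, $a_1\le c'\sigma^2\sqrt m/\zeta$ and $a_2\le c'\sigma/\sqrt d$. Then the rank and the support are recovered exactly, and $\|\hat L-L_0\|_F^2/(m_1m_2)\lesssim\sigma^2\omega r_0d/n$.
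\end{corollary}

\begin{remark}
Each condition of Corollary~\ref{cor:oracle} is at the scale of a familiar obstruction. With fewer than $cd\log d$ uniform samples, some row or column is typically never observed. If a row has as many corrupted as clean observations, the corrupted ones can imitate a different row. Under Laplace noise, many clean residuals exceed $c\sigma\log d$ and look like outliers of that size.
\end{remark}

\section{Conclusion and future work}
The TL1 estimator attains the fast rate for every shape parameter once it is tuned through its thresholds. Near the $\ell_0$ end it also recovers the rank and the outlier set exactly under signal strength conditions, and it then reproduces the oracle estimator.

As in \cite{ZZWL}, the guarantees concern global minimizers, and we do not show that the algorithm proposed there finds one. By contrast, the convex program of \cite{CFMY} is solvable in polynomial time, tolerates larger noise and needs no lower bound on the outliers. We have not tracked the dependence on $\nu$, and we do not claim that the powers of $K$ in Theorem~\ref{thm:oracle} are optimal.

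\appendix
\section{Theoretical proofs}\label{app}
\subsection{Auxiliary lemmas}
Besides the theorems of Eckart--Young and Mirsky, we use four known results.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item If $X\in\mathbb R^{m_1\times m_2}$ has independent $N(0,v_{kl})$ entries, then the $L^{\log d}$ norm of $\|X\|$ is at most a universal constant times $(\max_k\sum_lv_{kl}+\max_l\sum_kv_{kl}+\|v\|_\infty\log d)^{1/2}$. This is \cite[Theorem 3.1]{BvH} combined with Gaussian concentration.
\item Let $\epsilon_i$ be independent random signs. If $|f_i(t)-f_i(t')|\le|f_i^*(t)-f_i^*(t')|$ for all $i,t,t'$, then $\mathbb E\sup_t\{F(t)+\sum\epsilon_if_i(t)\}\le\mathbb E\sup_t\{F(t)+\sum\epsilon_if^*_i(t)\}$ for any function $F$ \cite{MZ}.
\item Consider a sum of independent positive semidefinite $j\times j$ matrices of norm at most $B$. If its mean is $\succeq\mu I$, then the sum is $\succeq\mu I/2$ with probability at least $1-je^{-\mu/(8B)}$ \cite{Tropp}.
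\item A family of $J\ge j$ real polynomials of degree at most two in $j$ variables has at most $(16eJ/j)^j$ sign vectors in $\{-1,0,1\}^J$ \cite{Warren,Alon}.
\end{enumerate}

For a cell $(k,l)$, let $w_{kl}$ be the number of clean observations in it. Let $g_{kl}$ and $W_{kl}$ be the sums of $\sigma\xi_i$ and of $1+|\xi_i|/c_1$ over those observations. Thus $w\le W$ and $|g|\le c_1\sigma W$. Put $\cC=\{(k,l):w_{kl}\ge1\}$. In sums over cells we drop the indices and multiply entrywise, so that
\begin{equation}\label{eq:rss}
\RSS(L_0+A)-\RSS(L_0)=\sum_\cC(wA^2-2gA).
\end{equation}

All probabilities are estimated in the model where the number of clean observations is Poisson with mean $n$. The cells are then independent. We say \emph{with high probability} if the failure probability in this model is $O(d^{-4})$. The Poisson count equals $n$ with probability at least $1/(e\sqrt n)\ge1/(2d)$, so the failure probability in the original model is $O(d^{-3})$. This is below $1/d$, because Assumption~\ref{as:3} forces $d$ to be large. On the events so obtained, all arguments are deterministic.

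The compound Poisson formula, the inequality $e^{fx}-1\le f(e^x-1)$ for $f\in[0,1]$, and Assumption~\ref{as:2} give
\begin{align}
\mathbb P\Big(\sum fW>e^2n\sum\pi f+t\Big)&\le e^{-t}&&\text{for fixed }f\in[0,1]^{m_1\times m_2},\label{eq:tail}\\
\mathbb E\,e^{tg_{kl}}&\le\exp(Cn\pi_{kl}\sigma^2t^2)&&\text{for }\sigma|t|\le c.\label{eq:mgf}
\end{align}

\begin{lemma}\label{lem:events}
With high probability the following hold, together with their analogues for columns.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\|W\|_\infty\lesssim\log d$ and $\|W\|\lesssim n/\sqrt{m_1m_2}$. In every row, $\sum_lW_{kl}\lesssim n/m_1$ and $\sum_lW_{kl}^2\lesssim n/m_1+\log^3d$.
\item For all $f\in[0,1]^{m_1}$ and $f'\in[0,1]^{m_2}$,
\[
\sum_{k,l}W_{kl}f_kf'_l\lesssim n(\avg_kf_k)(\avg_lf'_l)+\Big(\sum_kf_k+\sum_lf'_l\Big)\log d.
\]
\item Over the corrupted observations, $\max|\xi_i|\lesssim\log d$ and $\sum|\xi_i|\lesssim s_0+\log d$. The latter sum restricted to one row is $\lesssim(1+\alpha)n/m_1$.
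\item $\|g\|\lesssim\sigma\sqrt{\omega n/m}$. Hence $|\langle g,A\rangle|\lesssim n\sigma\sqrt{\omega d/n}\,\|\bar A\|_*$ for all $A$.
\item For all $A$ with $\|A\|_\infty\le2\zeta$,
\[
\frac1n\sum_\cC A^2\ge c\|\bar A\|_F^2-C\zeta\sqrt{d/n}\,\|\bar A\|_*-C\zeta^2(s_0+1)/n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply \eqref{eq:tail} to cells, rows and columns with $t=C\log d$. The squared spectral norm of $W$ is at most its largest row sum times its largest column sum. For the squares, let $B=C\log d$ be the bound on $\|W\|_\infty$. Since $\mathbb EW_{kl}^2\lesssim n\pi_{kl}$, we have
\[
\mathbb E\exp\Big(B^{-2}\sum_l(W_{kl}\wedge B)^2\Big)\le\exp(CB^{-2}n/m_1),
\]
and Markov's inequality applies.

(b) For indicators of nonempty sets $A$ and $B$, use \eqref{eq:tail} with $t=6(|A|+|B|)\log d$. There are at most $d^{|A|+|B|}$ pairs of sets of given sizes, so a union bound applies. General $f,f'$ are integrals of the indicators of their level sets.

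(c) For any set of $j$ observations, $\mathbb E\exp(\sum|\xi_i|/c_1)\le e^j$. Use Markov's inequality and a union bound.

(d) Let $E_i$ be independent standard exponential variables. Then $|\xi_i|$ is stochastically dominated by $c_1(1+E_i)$. By symmetrization, the contraction principle and Jensen's inequality, the $L^{\log d}$ norm of $\|g\|$ is at most $4c_1\sigma$ times that of $\|\sum_{i\in\Omega}\epsilon_iE_iT_i\|$. Now $\epsilon_iE_i$ has the law of $\sqrt{2E_i}$ times an independent standard Gaussian. So (T1) applies conditionally, with $v_{kl}$ the sum of $2E_i$ over the cell. Inequality \eqref{eq:tail} also holds with $E_i/2$ in place of $1+|\xi_i|/c_1$. Hence, in $L^{\log d}$, the largest row or column sum of $v$ is $\lesssim n/m$, and $\|v\|_\infty\lesssim\log d$. The $L^{\log d}$ norm of $\|g\|$ is thus $\lesssim\sigma(\sqrt{n/m}+\log d)$, and Markov's inequality gives the claim.

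(e) Let $o=\mathbf 1_\cC$ and $X=(\epsilon_{kl}o_{kl})$. Comparing signs with Gaussians and using (T1), the $L^{\log d}$ norm of $\|X\|$ is $\lesssim\sqrt{n/m}$. So $\mathbb E(\|X\|-\Lambda)_+\le\Lambda d^{-10}$ for some $\Lambda=C\sqrt{n/m}$. Let
\[
Z=\sup_{\|A\|_\infty\le2\zeta}\Big\{\sum(\mathbb Eo-o)A^2-8\zeta\Lambda\|A\|_*\Big\}\ge0 .
\]
Symmetrization, (T2) and the bound $\|A\|_*\le\zeta d^{3/2}$ give
\[
\mathbb EZ\le2\,\mathbb E\sup_A\Big\{\sum XA^2-4\zeta\Lambda\|A\|_*\Big\}\le8\zeta\,\mathbb E\sup_A\big\{\langle X,A\rangle-\Lambda\|A\|_*\big\}\lesssim\zeta^2d^{-8}.
\]
Hence $Z\le\zeta^2$ with high probability. It remains to note that $\mathbb Eo_{kl}\asymp n/(m_1m_2)$ on $\cI$ and that $\sum_{\tI}A^2\le4\zeta^2s_0$.
\end{proof}

We work on this event from now on. The next lemma says that, at a minimizer, TL1 is close to the rank. Deleting a small singular value may violate the entrywise constraint. We restore feasibility by shrinking rows and columns, which cannot increase any singular value.

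\begin{lemma}\label{lem:gap}
For all values of the parameters, $P(\hat L)\ge\rank(\hat L)\{h-C(1+\alpha)(\sigma\vee\zeta)\bar a\}$.
\end{lemma}

\begin{proof}
Assume $\hat L\ne0$. Let $t\,uv^\top$ be the smallest nonzero term in its singular value decomposition, scaled so that $\avg_ku_k^2=\avg_lv_l^2=1$. Define
\[
L'_{kl}=\frac{\hat L_{kl}-tu_kv_l}{\big(1+tu_k^2/(2\zeta)\big)\big(1+tv_l^2/(2\zeta)\big)} .
\]
Since $|u_kv_l|\le(u_k^2+v_l^2)/2$, we have $|L'_{kl}|\le\zeta$ and $|L'_{kl}-\hat L_{kl}|\le t(u_k^2+v_l^2)$. The matrix $L'$ is $\hat L-tuv^\top$ multiplied on both sides by contractions, so $P(L')\le P(\hat L)-p(t)$.

On replacing $\hat L$ by $L'$, the squared residual of an observation in cell $(k,l)$ grows by at most $2(\sigma|\xi_i|+4\zeta)\,t(u_k^2+v_l^2)$. By the row and column bounds in Lemma~\ref{lem:events}(a),(c), the loss in \eqref{eq:Q} grows by at most $\Lambda t$, where $\Lambda=C(1+\alpha)(\sigma\vee\zeta)$. Minimality gives $p(t)\le\Lambda t$. Therefore $p(t)=h-\bar a\,p(t)/t\ge h-\Lambda\bar a$. Since $p$ is increasing, the same bound holds for the larger singular values.
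\end{proof}

\begin{lemma}\label{lem:concave}
Let $c\in(0,1]$, $\rho\ge0$ and $\Delta=L-L'$. Suppose
\[
c\|\bar\Delta\|_F^2+P(L)-P(L')\le(c/4)\,\tau\|\bar\Delta\|_*+\rho .
\]
Then $\|\bar\Delta\|_F^2\le C_c(\cM+\rho)$, where $\cM=\sum_j\min\{\tau^2,p(\sigma_j(\bar L'))\}$ and $C_c$ depends only on $c$.
\end{lemma}

\begin{proof}
Write $x_j=\sigma_j(\bar L')$, $y_j=\sigma_j(\bar L)$ and $E=\|\bar\Delta\|_F$. Let $r=\#\{j:x_j>\tau\}$, $k=\#\{j>r:y_j>\tau\}$ and $T=\sum_{j>r}p(y_j)$. By \eqref{eq:sandwich},
\[
\cM=r\tau^2+\sum_{j>r}p(x_j)\ge r\tau^2+\tau\sum_{j>r}x_j,\qquad T\ge k\tau^2+\tau\sum_{j>r+k}y_j .
\]
Subadditivity, \eqref{eq:sandwich} and Mirsky's inequality give $\sum_{j\le r}\{p(x_j)-p(y_j)\}\le r\tau^2+\tau\sqrt rE$. Hence
\[
P(L')-P(L)\le\cM+\sqrt\cM E-T.
\]
Next, approximate $\bar\Delta$ by the difference of the rank-$(r+k)$ truncation of $\bar L$ and the rank-$r$ truncation of $\bar L'$. This gives $\sum_{j>2r+k}\sigma_j(\bar\Delta)\le\sum_{j>r}x_j+\sum_{j>r+k}y_j$. Thus
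\[
\tau\|\bar\Delta\|_*\le\sqrt{2\cM+T}\,E+\cM+T\le2\cM+\tfrac32T+\tfrac12E^2 .
\]
Substituting both bounds into the hypothesis yields $\frac78cE^2\le\frac32\cM+\sqrt\cM E+\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:error}, Corollary \ref{cor:fast} and Proposition \ref{prop:lower}}

\begin{proof}[Proof of Theorem \ref{thm:error}]
Let $\Delta=\hat L-L_0$, and let $\hat S_{\tI}$ agree with $\hat S$ on $\tI$ and vanish elsewhere. We bound $N\{Q(\hat L,\hat S)-Q(L_0,\hat S_{\tI})\}\le0$ from below, cell by cell.

By \eqref{eq:lam2} and Lemma~\ref{lem:events}(a), $q(t)\ge2(2\zeta+\|g\|_\infty)t$ on $[0,\zeta]$. So a cell of $\cC$ contributes
\[
w(\Delta+\hat S)^2-2g(\Delta+\hat S)+q(|\hat S|)\ge\Delta^2-2g\Delta+q(|\hat S|)-2|\Delta-g||\hat S|\ge\Delta^2-2g\Delta .
\]
An unobserved cell contributes $q(|\hat S|)\ge0$. A corrupted cell contributes at least $-4\zeta(\sigma|\xi_i|+2\zeta)$. Lemma~\ref{lem:events}(c)--(e) and $n\le N\le2n$ now give
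\begin{equation}\label{eq:basic}
c\|\bar\Delta\|_F^2+P(\hat L)-P(L_0)\le C\varepsilon_n\|\bar\Delta\|_*+CR .
\end{equation}
This holds for every $\lambda_1$. If $\tau/\varepsilon_n$ is large enough, Lemma~\ref{lem:concave} applies and gives \eqref{eq:error}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fast}]
The stated weight gives $\sqrt C\varepsilon_n\le\tau\le C\varepsilon_n$. For (i), bound each nonzero term of \eqref{eq:error} by $\tau^2$. For (ii), use $p(t)\le ht/\bar a\lesssim\varepsilon_nt$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $L_0=c_2\tau\mathbf 1\mathbf 1^\top$ with a small constant $c_2$. Up to an additive constant, the objective of a cell as a function of $S$ is $wS^2-2S\{g-w(\hat L-L_0)\}+q(|S|)$. The term in braces is $\lesssim(\sigma\vee\zeta)\log d$ in absolute value, so the condition on $\lambda_2$ forces $\hat S=0$. The inequality $Q(\hat L,0)\le Q(0,0)$ then reads
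\[
\sum w\hat L^2-2\langle g+c_2\tau w,\hat L\rangle+nP(\hat L)\le0.
\]
With $A=\hat L$, Lemma~\ref{lem:events}(a),(d),(e) give
\[
c\|\bar A\|_F^2+P(A)\le C(\varepsilon_n+c_2\tau)\|\bar A\|_*+C\zeta^2/n .
\]
For small $c_2$ and large $\tau/\varepsilon_n$, Lemma~\ref{lem:concave} with $L'=0$ gives $\|\bar A\|_F\lesssim\zeta/\sqrt n\le\varepsilon_n$. Thus $\|\bar A\|_F\le c_2\tau/2$, while $\|\bar L_0\|_F=c_2\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank} and Corollary \ref{cor:rank}}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Let $\hat r=\rank(\hat L)$. In \eqref{eq:basic}, use Lemma~\ref{lem:gap}, $P(L_0)\le r_0h$ and $\|\bar\Delta\|_*\le\sqrt{\hat r+r_0}\,\|\bar\Delta\|_F$. This gives
\[
\frac c2\|\bar\Delta\|_F^2+(\hat r-r_0)h\le C(\hat r+r_0)\eta+CR\le C(\hat r-r_0)_+\,\eta+2C\mathcal E .
\]
If $h\ge2C\eta$, then $(\hat r-r_0)h\le4C\mathcal E$, which is (i). Under the hypothesis of (ii), this forces $\hat r\le r_0$. If $\hat r<r_0$, then $\|\bar\Delta\|_F^2\ge(r_0-\hat r)\sigma_{r_0}(\bar L_0)^2$. The display would then give $\sigma_{r_0}(\bar L_0)^2\lesssim h+\mathcal E$, which the hypothesis excludes. So $\hat r=r_0$, and the display gives $\|\bar\Delta\|_F^2\lesssim\mathcal E$.
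\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
We have $1+\alpha\le2m_1m_2/n$, so $(1+\alpha)\bar a\le a_1d/n$ and $\eta\le2\varepsilon_n^2$. For the weight of Corollary~\ref{cor:fast}, $h\ge C\varepsilon_n^2$, and hence $\mathcal E/h\lesssim(r_0+s_0/d)/C$. Apply Theorem~\ref{thm:rank}(i) with this $C$ large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle} and Corollary \ref{cor:oracle}}
Rescale so that $\zeta=1$, and write $r=r_0$. The hypotheses of Theorem~\ref{thm:oracle} hold throughout this subsection. The constants $c,C$ do not depend on $\kappa$, which is taken small enough at the end. We have $4r\le K$. By (B2), (B3) and $n\le md$,
\begin{equation}\label{eq:small}
n\ge\kappa^{-2}K^2rd\log d,\qquad K/m\le\kappa^2,\qquad\sigma(\sqrt K+\log d)\le\kappa\theta\le\kappa^2 .
\end{equation}
In particular $\|g\|_\infty\lesssim\kappa\theta$. Let $\chi$ be the projection of $\mathbb R$ onto $[-\theta/4,\theta/4]$, applied entrywise to matrices. Note that $|\chi(x)|\ge\theta|x|/8$ for $|x|\le2$, and that $q\le2\theta^2$.

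The plan is as follows. Lemma~\ref{lem:cell} eliminates $S$ and leaves a truncated loss. Lemma~\ref{lem:uniform} bounds that loss from below uniformly, which will fix the rank and localize $\hat L$. Lemmas~\ref{lem:tangent} and~\ref{lem:loo} construct the oracle estimator. Lemma~\ref{lem:growth} shows that the truncated loss grows quadratically around it.

\begin{lemma}\label{lem:cell}
(a) If $w\ge1$ and $|g|\le\theta/4$, then for all real $x$ and $S$,
\[
w(x+S)^2-2g(x+S)+q(|S|)\ge\chi(x)^2-2g\chi(x).
\]
(b) If $3\theta\le|y|\le3/4$, then for all real $x$ and $S$,
\[
(y-x-S)^2+q(|S|)\ge\min_{|S'|\le1}\big\{(y-S')^2+q(|S'|)\big\}-32\chi(x)^2-a_2|\chi(x)| .
\]
\end{lemma}

\begin{proof}
(a) Put $t=|\chi(x)-g|$, so that $t\le\min\{|x-g|,\theta/2\}$. After adding $g^2$ to both sides and using \eqref{eq:sandwich}, it suffices to show $(x-g+S)^2+\min\{\theta|S|,\theta^2\}\ge t^2$. This is clear if $|S|\ge\theta$. Otherwise use $(x-g+S)^2\ge(t-|S|)_+^2\ge t^2-\theta|S|$.

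(b) The minimum is at most $q(|y|)\le2\theta^2$. So we may assume that $|x|<\theta/4$ and that the left side is below $2\theta^2$. Then $S'=S+x$ is within $\sqrt2\,\theta$ of $y$. Hence $|S'|\le1$ and $|S|,|S'|\ge\theta$. Finally, $q'\le a_2$ on $[\theta,\infty)$, so $q(|S'|)\le q(|S|)+a_2|x|$.
\end{proof}

\begin{lemma}\label{lem:uniform}
With high probability, for every $1\le j\le m$ and every $L$ of rank at most $j$, the matrix $X=\chi(L-L_0)$ satisfies
\[
\sum_\cC(X^2-2gX)\ge cn\avg X^2-C\theta^2(jd\log d+s_0).
\]
\end{lemma}

\begin{proof}
Fix an array $X$ with $\|X\|_\infty\le\theta/4$, and let $o=\mathbf 1_\cC$. In a cell of $\cI$, the Cauchy--Schwarz inequality, \eqref{eq:mgf} and $\sigma\le\kappa\theta$ give
\[
\mathbb E\,e^{-(oX^2-2gX)/\theta^2}\le\big(\mathbb E\,e^{-2oX^2/\theta^2}\ \mathbb E\,e^{4gX/\theta^2}\big)^{1/2}\le\exp\Big(-\frac{cnX^2}{m_1m_2\theta^2}\Big).
\]
So $\sum_\cC(X^2-2gX)\ge cn\avg X^2-C\theta^2s_0-\theta^2t$ with probability at least $1-e^{-t}$.

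Now round $\chi(L-L_0)$ toward zero to multiples of $\theta/(4d^2)$. The rounded array is determined by the signs of the numbers $(L-L_0)_{kl}-i\theta/(4d^2)$ for integers $|i|\le d^2$. These are quadratic polynomials in the $jd$ entries of two factors of $L$. By (T4) there are at most $\exp(Cjd\log d)$ rounded arrays. Take a union bound over them and over $j$, with $t$ a large multiple of $jd\log d$. Since $\|g\|_\infty\le\theta$, rounding changes each side by $O(\theta^2)$.
\end{proof}

We next introduce coordinates near $L_0$. Write $L_0=UDV^\top$ with $U^\top U=m_1I_r$, $V^\top V=m_2I_r$ and $D=\mathrm{diag}(\sigma_j(\bar L_0))_{j\le r}$. Then $\|D^{-1}\|=\sqrt K$. The rows $u_k$ of $U$ satisfy $|Du_k|^2=\avg_l(L_0)_{kl}^2\le1/4$, so $|u_k|\le\sqrt K/2$. The same holds for the rows $v_l$ of $V$. For a family $z=((x_k),(y_l))$ of vectors in $\mathbb R^r$, define
\begin{gather*}
(Jz)_{kl}=x_k\cdot v_l+u_k\cdot y_l,\qquad\|z\|^2=\avg_k|x_k|^2+\avg_l|y_l|^2,\qquad\Gamma(z)=\|\avg_ly_lv_l^\top\|_F^2,\\
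L(z)_{kl}=(Du_k+x_k)^\top D^{-1}(Dv_l+y_l)=(L_0+Jz)_{kl}+x_k^\top D^{-1}y_l .
\end{gather*}
We have $\Gamma(z)\le\|z\|^2$ and $\avg(Jz)^2\le2\|z\|^2$. By Lemma~\ref{lem:events}(a),
\begin{equation}\label{eq:count}
\sum_{k,l}w_{kl}(|x_k|+|y_l|)^2\lesssim n\|z\|^2 .
\end{equation}

\begin{lemma}\label{lem:tangent}
With high probability, for all $z$,
\begin{equation}\label{eq:tangent}
\sum_\cC(Jz)^2+n\Gamma(z)\gtrsim n\|z\|^2 .
\end{equation}
Moreover, for all $k$, all $x\in\mathbb R^r$ and all vectors $\tilde v_l$ with $|\tilde v_l-v_l|\le\sigma$,
\begin{equation}\label{eq:row}
\sum_{l:(k,l)\in\cC}(x\cdot\tilde v_l)^2\gtrsim\frac n{m_1}|x|^2,
\end{equation}
and likewise for columns.
\end{lemma}

\begin{proof}
Given $z$, let $H=\avg_ly_lv_l^\top$ and $z^*=((x_k+H^\top u_k),(y_l-Hv_l))$. Then $A:=Jz=Jz^*$ and $\Gamma(z^*)=0$. It follows that $\avg A^2=\|z^*\|^2$ and $\|z\|^2\le2\avg A^2+3\Gamma(z)$.

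From $A_{kl}^2\le K(|x_k^*|^2+|y_l^*|^2)$ we get
\[
\|A\|_\infty^2\le Kd\avg A^2,\qquad\sum_{\tI}A^2\le K\alpha n\avg A^2\le\kappa\|A\|_F^2.
\]
Hence $\mathbb E\sum_\cC A^2\gtrsim n\avg A^2$. Apply (T3) on the range of $J$, with $B=Kd$ and $\mu=cn$. This proves \eqref{eq:tangent}.

For \eqref{eq:row}, take $z$ supported on one row or one column, so that $\Gamma(z)\le(K/m)\|z\|^2$. This term, and the effect of replacing $v_l$ by $\tilde v_l$, are absorbed by \eqref{eq:small} and \eqref{eq:count}.
\end{proof}

Let $\cB=\{z:|x_k|,|y_l|\le\sigma/\sqrt K\text{ for all }k,l\}$. For $z\in\cB$ we have $\|L(z)-L_0\|_\infty\le2\sigma$. So the matrix of residual sums $g(z)=g-w\circ(L(z)-L_0)$ satisfies $|g(z)|\lesssim\sigma W$ entrywise. By the bound on $\|W\|$, for every $\dot z=((\dot x_k),(\dot y_l))$,
\begin{equation}\label{eq:second}
\Big|\sum_{k,l}g(z)_{kl}\,\dot x_k^\top D^{-1}\dot y_l\Big|\lesssim\sigma\sqrt K\,n\|\dot z\|^2\le\kappa^2n\|\dot z\|^2 .
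\end{equation}

\begin{lemma}\label{lem:loo}
With high probability there is $z^o\in\cB$ with the following properties. Let $L^o=L(z^o)$ and $g^o=g(z^o)$. Let $U'$ and $V'$ have rows $u'_k=u_k+D^{-1}x_k^o$ and $v'_l=v_l+D^{-1}y_l^o$, so that $L^o=U'DV'^\top$. Then
\[
\RSS(L^o)\le\RSS(L_0),\qquad\avg(L^o-L_0)^2\lesssim\sigma^2\omega rd/n,\qquad g^oV'=0,\qquad U'^\top g^o=0 .
\]
\end{lemma}

We show at the end that this $L^o$ is the estimator \eqref{eq:oracle}. Note that $|u'_k-u_k|,|v'_l-v_l|\le\sigma$, and so $|u'_k|,|v'_l|\le\sqrt K$.

\begin{proof}
If $\sigma=0$, take $z^o=0$. Otherwise let $z^o$ minimize over $\cB$ the function
\[
F(z)=\RSS(L(z))-\RSS(L_0)+n\Gamma(z).
\]
The first claim follows from $F(z^o)\le F(0)=0$.

\textbf{Part 1: strong convexity.} The second derivative of $F$ at $z\in\cB$ in direction $\dot z$ is
\[
2\sum w(J_z\dot z)^2-4\sum_{k,l}g(z)_{kl}\,\dot x_k^\top D^{-1}\dot y_l+2n\Gamma(\dot z),
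\]
where $J_z$ is the derivative of $L(\cdot)$ at $z$. We have $|(J_z\dot z-J\dot z)_{kl}|\le\sigma(|\dot x_k|+|\dot y_l|)$. By \eqref{eq:count}, \eqref{eq:tangent} and \eqref{eq:second}, the second derivative is $\gtrsim n\|\dot z\|^2$. Hence $n\|z^o\|^2\lesssim\langle g,Jz^o\rangle$. Since $\rank(Jz^o)\le2r$, Lemma~\ref{lem:events}(d) gives
\begin{equation}\label{eq:zo}
\|z^o\|^2\lesssim\sigma^2\omega rd/n .
\end{equation}
This proves the second claim, because $\avg(L^o-L_0)^2\lesssim\|z^o\|^2$.

\textbf{Part 2: $z^o$ is interior to $\cB$.} Fix a column $l$. Write $F=F_l+F_{-l}$, where $F_l$ collects the terms of \eqref{eq:rss} in column $l$. Let $\tilde z$ be a minimizer of $F_{-l}$ over $\{z\in\cB:y_l=0\}$, chosen as a function of the data outside column $l$. For directions with $\dot y_l=0$, column $l$ contributes at most $Km_1\|\dot z\|^2\le\kappa^2n\|\dot z\|^2$ to \eqref{eq:tangent}. So Part 1 also applies to $F_{-l}$ on this set, and $\tilde z$ obeys \eqref{eq:zo}.

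Put $\tilde u_k=u_k+D^{-1}\tilde x_k$, and condition on the data outside column $l$. Apply \eqref{eq:tail} with $f_{kl}=K|\tilde x_k|^2/\sigma^2$ in column $l$. Apply also a Chernoff bound, based on \eqref{eq:mgf} and with parameter $\sigma^{-1}\sqrt{m_2\log d/n}$, to each coordinate of $\sum_kg_{kl}\tilde u_k$. With high probability, for all $l$,
\begin{equation}\label{eq:indep}
\sum_kw_{kl}|\tilde x_k|^2\lesssim\frac n{m_2}\|\tilde z\|^2+\frac{\sigma^2\log d}K,\qquad\Big|\sum_kg_{kl}\tilde u_k\Big|^2\lesssim\sigma^2r\,\frac n{m_2}\log d .
\end{equation}

Let $y=y_l^o$, and let $z^-$ be $z^o$ with $y_l^o$ replaced by zero. Then
\[
F_{-l}(z^-)-F_{-l}(z^o)=n\Gamma(z^-)-n\Gamma(z^o)\le E_\Gamma:=\frac n{m_2}\Big(2\sqrt K\|z^o\||y|+\frac K{m_2}|y|^2\Big).
\]
Strong convexity gives $F_{-l}(z^-)\ge F_{-l}(\tilde z)+cn\|z^--\tilde z\|^2$, and minimality gives $F(z^o)\le F(\tilde z)$. Therefore
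\begin{equation}\label{eq:compare}
F_l(z^o)-F_l(\tilde z)+\frac{cn}{m_1}\sum_k|x_k^o-\tilde x_k|^2\le E_\Gamma .
\end{equation}
Put $\mu_k=\tilde x_k\cdot v_l$, $\psi_k=\tilde u_k\cdot y$ and $t_k=(x_k^o-\tilde x_k)\cdot v'_l$. In column $l$, the entries of $L(\tilde z)-L_0$ are $\mu_k$, and those of $L^o-L_0$ are $\mu_k+\psi_k+t_k$. Thus
\[
F_l(z^o)-F_l(\tilde z)\ge\sum_kw_{kl}\big(\tfrac13\psi_k^2-2\mu_k^2-t_k^2\big)-2\sum_kg_{kl}(\psi_k+t_k).
\]
The last term on the left of \eqref{eq:compare} is at least $2\Lambda\sum_kt_k^2$, where $\Lambda=cn/(2Km_1)\ge\|w\|_\infty$. Since $\Lambda t_k^2-2g_{kl}t_k\ge-g_{kl}^2/\Lambda$, we obtain
\[
\frac13\sum_kw_{kl}\psi_k^2\le2K\sum_kw_{kl}|\tilde x_k|^2+2|y|\Big|\sum_kg_{kl}\tilde u_k\Big|+\frac1\Lambda\sum_kg_{kl}^2+E_\Gamma .
\]
The left side is $\gtrsim(n/m_2)|y|^2$ by \eqref{eq:row}. Lemma~\ref{lem:events}(a) gives $\sum_kg_{kl}^2\lesssim\sigma^2(n/m_2)\log d$. Together with \eqref{eq:indep}, \eqref{eq:zo} and \eqref{eq:small}, this yields
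\[
|y|^2\lesssim K(\|\tilde z\|^2+\|z^o\|^2)+\frac{\sigma^2Kd\log d}n\lesssim\frac{\sigma^2Krd\log d}{n}\le\frac{\kappa^2\sigma^2}K .
\]
The argument for a row is the same, with $E_\Gamma=0$. So $z^o$ is interior and $\nabla F(z^o)=0$.

\textbf{Part 3: stationarity.} For any $r\times r$ matrix $H$, the direction $((-H^\top u'_k),(Hv'_l))$ lies in the kernel of $J_{z^o}$. Hence the derivative of $\Gamma$ in this direction vanishes:
\[
\langle\avg_ly_l^ov_l^\top,\ H\avg_lv'_lv_l^\top\rangle=0.
\]
The matrix $\avg_lv'_lv_l^\top$ is within $\sigma$ of the identity, so it is invertible. Thus $\Gamma(z^o)=0$ and $\nabla\Gamma(z^o)=0$. The gradient of $\RSS(L(\cdot))$ therefore vanishes at $z^o$, which gives the last two claims.
\end{proof}

The truncated loss is flat at large residuals, so a competitor might gain by giving up some rows or columns altogether. The next lemma excludes this.

\begin{lemma}\label{lem:growth}
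On the preceding events, let $\rank(L)\le r$, $\|L\|_\infty\le1$ and $\Delta=L-L^o$. Suppose $\avg\chi(\Delta)^2\le\kappa\theta^2/K^2$. Then there is $\varrho\ge0$ such that
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\sum_\cC\{\chi(\Delta)^2-2g^o\chi(\Delta)\}\gtrsim n\varrho^2$;
\item $\sum_{\tI}\chi(\Delta)^2\lesssim\kappa n\varrho^2$ and $\|\bar\Delta\|_F\lesssim\sqrt K\varrho/\theta$;
\item if $\varrho\le\theta/(12\sqrt{Kd})$, then $\|\bar\Delta\|_F\lesssim\varrho$ and $\|\Delta\|_\infty\lesssim\sqrt{Kd}\,\varrho$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part 1: a factorization of $L$.} We have $\|\bar\Delta\|_F\le8\sqrt\kappa/K$. Call a cell \emph{large} if $|\Delta_{kl}|>\theta/4$. The fraction of large cells is at most $16\kappa/K^2$. Let $A_0$ and $B_0$ be the sets of rows and of columns in which this fraction exceeds $\sqrt\kappa/K$. Then $|A_0|/m_1$ and $|B_0|/m_2$ are at most $16\sqrt\kappa/K$. Consequently
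\[
\Sigma:=m_2^{-1}\sum_{l\notin B_0}v'_lv_l'^\top\succeq I/2.
\]
Let $V^\dagger$ have rows $m_2^{-1}\Sigma^{-1}v'_l$ for $l\notin B_0$, and zero rows otherwise. Then $V'^\top V^\dagger=I$ and $\|V^\dagger\|^2\le2/m_2$. Define $U^\dagger$ in the same way.

The matrix $Z=U^{\dagger\top}LV^\dagger$ satisfies $\|Z-D\|\le2\|\bar\Delta\|_F$. So $Z$ is invertible and $\|DZ^{-1}\|\le2$. Since $\rank(L)\le r$, it follows that $L=LV^\dagger Z^{-1}U^{\dagger\top}L$. Define $X$ and $Y$, with rows $x_k$ and $y_l$, by
\[
X=LV^\dagger-U'D=\Delta V^\dagger,\qquad Y^\top=DZ^{-1}U^{\dagger\top}L-DV'^\top=DZ^{-1}U^{\dagger\top}\Delta(I-V^\dagger V'^\top).
\]
The first expressions show that $|x_k|,|y_l|\lesssim1$ and that $L=(U'D+X)D^{-1}(V'D+Y)^\top$. Hence
\begin{equation}\label{eq:Delta}
\Delta_{kl}=x_k\cdot v'_l+u'_k\cdot y_l+x_k^\top D^{-1}y_l,\qquad|\Delta_{kl}|\lesssim\sqrt K(|x_k|+|y_l|).
\end{equation}
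Let $E^2=(m_1m_2)^{-1}\sum_{k\notin A_0,\,l\notin B_0}\Delta_{kl}^2$. On the coordinates outside $B_0$, the matrix $I-V^\dagger V'^\top$ is an orthogonal projection. So the second expressions give
\begin{equation}\label{eq:light}
\frac1{m_1}\sum_{k\notin A_0}|x_k|^2+\frac1{m_2}\sum_{l\notin B_0}|y_l|^2\lesssim E^2,\qquad\sum_{l\notin B_0}y_lv_l'^\top=0 .
\end{equation}
By \eqref{eq:Delta}, \eqref{eq:light} and the definition of $A_0$ and $B_0$, the large cells contribute at most $C\sqrt\kappa E^2\le E^2/2$ to $E^2$. Thus $E^2\le2\avg\chi(\Delta)^2\le2\kappa\theta^2/K^2$.

\textbf{Part 2: definition of $\varrho$, and claims (b) and (c).} Put
\[
\delta=\frac\theta{12\sqrt K},\qquad A=\{k:|x_k|>\delta\},\qquad B=\{l:|y_l|>\delta\},\qquad\beta=\frac{|A|}{m_1}+\frac{|B|}{m_2}.
\]
By Part 1, $\beta\lesssim\sqrt\kappa/K+E^2/\delta^2\lesssim\sqrt\kappa/K$. Let $z'=((x'_k),(y'_l))$ be obtained by setting $x_k=0$ on $A$ and $y_l=0$ on $B$. Define
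\[
\varrho^2=\|z'\|^2+\delta^2\beta=\avg_k(|x_k|\wedge\delta)^2+\avg_l(|y_l|\wedge\delta)^2 .
\]
Let $\Delta'$ be given by the formula in \eqref{eq:Delta} with $z'$. Then
\begin{equation}\label{eq:Dprime}
\|\Delta'\|_\infty\le3\sqrt K\delta=\theta/4,\qquad|(\Delta'-Jz')_{kl}|\le\theta(|x'_k|+|y'_l|).
\end{equation}
Outside the rows $A$ and the columns $B$ we have $\Delta=\Delta'=\chi(\Delta)$. Hence $\|\bar\Delta\|_F^2\lesssim\|z'\|^2+\beta$. Also $\chi(\Delta_{kl})^2\lesssim K\{(|x_k|\wedge\delta)^2+(|y_l|\wedge\delta)^2\}$ by \eqref{eq:Delta}. With (B1), these two bounds prove (b). If $\varrho\le\delta/\sqrt d$, then $A$ and $B$ are empty, and (c) follows.

\textbf{Part 3: claim (a).} Let $\cX$ be the set of cells of $\cC$ with $k\in A$ or $l\in B$. Using $2g^o\chi\le\chi^2/2+2(g^o)^2$ and $-2g^o\Delta'\le\Delta'^2+(g^o)^2$ on $\cX$, the sum in (a) is at least
\begin{equation}\label{eq:four}
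\sum_\cC(\Delta'^2-2g^o\Delta')+\frac12\sum_\cX\chi(\Delta)^2-2\sum_\cX\Delta'^2-3\sum_\cX(g^o)^2 .
\end{equation}

Consider the first term. By \eqref{eq:light},
\[
\sum_ly'_lv_l'^\top=\sum_{l\in B_0\setminus B}y_lv_l'^\top-\sum_{l\in B\setminus B_0}y_lv_l'^\top.
\]
The Cauchy--Schwarz inequality and $|v'_l-v_l|\le\sigma$ then give
\[
\Gamma(z')\lesssim\sigma^2\|z'\|^2+K\frac{|B_0|}{m_2}\|z'\|^2+K\beta E^2\lesssim\sqrt\kappa\,\varrho^2 .
\]
By Lemma~\ref{lem:loo}, $g^o$ is orthogonal to the part of $\Delta'$ that is linear in $z'$. The quadratic part is controlled by \eqref{eq:second}. With \eqref{eq:tangent}, \eqref{eq:Dprime} and \eqref{eq:count}, the first term of \eqref{eq:four} is at least $cn\|z'\|^2-C\sqrt\kappa\,n\varrho^2$.

For the second and third terms, define
\[
\mathcal S=K\sum_{k,l}w_{kl}\big\{\mathbf 1_A(k)(|y_l|\wedge\delta)^2+\mathbf 1_B(l)(|x_k|\wedge\delta)^2\big\}.
\]
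Lemma~\ref{lem:events}(b) gives $\mathcal S\lesssim K(n\beta+d\log d)\varrho^2\lesssim\sqrt\kappa\,n\varrho^2$. For $k\in A$ we have $\Delta'_{kl}=u'_k\cdot y'_l$, and similarly for $l\in B$. So $\sum_\cX\Delta'^2\le\mathcal S$. Moreover, for $k\in A$, \eqref{eq:Delta} gives
\[
\frac{\delta\,|x_k\cdot v'_l|}{|x_k|}\le|x_k\cdot v'_l|\wedge\sqrt K\delta\le|\chi(\Delta_{kl})|+C\sqrt K(|y_l|\wedge\delta).
\]
Square this, sum over the cells of $\cC$ in row $k$, and apply \eqref{eq:row}. Do the same for the columns in $B$. Each cell of $\cX$ is counted at most twice, so
\[
\sum_\cX\chi(\Delta)^2\ge cn\delta^2\beta-C\mathcal S.
\]

For the fourth term, $|g^o|\lesssim\sigma W$, Lemma~\ref{lem:events}(a) and \eqref{eq:small} give
\[
\sum_\cX(g^o)^2\lesssim\sigma^2\beta(n+d\log^3d)\lesssim\kappa^2n\delta^2\beta.
\]
Altogether, \eqref{eq:four} is at least $(c-C\sqrt\kappa)n\varrho^2$.
\end{proof}

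\begin{proof}[Proof of Theorem \ref{thm:oracle}]
\textbf{Part 1: the rank.} Let $S'$ vanish on $\cI$ and equal $Y_i-\langle T_i,L_0\rangle$ in the corrupted cells. It is feasible by Lemma~\ref{lem:events}(c), and at $(L_0,S')$ each corrupted cell contributes at most $2\theta^2$ to $NQ$. Let $\hat r=\rank(\hat L)$. Apply Lemmas~\ref{lem:gap}, \ref{lem:cell}(a) and~\ref{lem:uniform} to the inequality $Q(\hat L,\hat S)\le Q(L_0,S')$. With (B3) and (B4), this gives
\[
c\avg\chi(\hat L-L_0)^2+(\hat r-r)h\le C\theta^2\,\frac{(\hat r\vee r)d\log d+s_0}n+C\hat r\bar a\le C\kappa h\,\frac{\hat r\vee r}r .
\]
If $\hat r>r$, then $\hat r/r\le2(\hat r-r)$, and the display fails for small $\kappa$. If $\hat r<r$, the Eckart--Young theorem gives $\avg\chi(\hat L-L_0)^2\ge(r-\hat r)\theta^2/(64K)$. The display then fails because $h\le\kappa\theta^2/K^2$. So $\hat r=r$ and
\begin{equation}\label{eq:local}
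\avg\chi(\hat L-L_0)^2\lesssim\kappa^2\theta^2/K^2 .
\end{equation}
By Lemma~\ref{lem:loo} and \eqref{eq:small}, $\avg(L^o-L_0)^2$ obeys the same bound. Since $\chi$ is $1$-Lipschitz, Lemma~\ref{lem:growth} applies to $\Delta=\hat L-L^o$. Also, the nonzero singular values of $\hat L$ and $L^o$, divided by $\sqrt{m_1m_2}$, are at least $1/(2\sqrt K)$.

\textbf{Part 2: distance to $L^o$.} On $[1/(2\sqrt K),\infty)$ we have $p'\le4Kh\bar a$. Mirsky's inequality, Lemma~\ref{lem:growth}(b) and (B3) give
\[
P(L^o)-P(\hat L)\lesssim Kh\bar a\sqrt{rK}\,\varrho/\theta\le\bar a\varrho .
\]
The matrix $L^o$ is feasible. In a corrupted cell, $y=Y_i-\langle T_i,L^o\rangle$ is within $\theta/4$ of the entry of $S_0$, so $3\theta\le|y|\le3/4$. Let $S^o$ vanish on $\cI$ and attain the minimum in Lemma~\ref{lem:cell}(b) on $\tI$.

Now use $Q(\hat L,\hat S)\le Q(L^o,S^o)$. Apply Lemma~\ref{lem:cell}(a) on $\cC$ with $g^o$ in place of $g$, which is allowed since $\|g^o\|_\infty\lesssim\kappa\theta$. Apply Lemma~\ref{lem:cell}(b) on $\tI$. By Lemma~\ref{lem:growth}(a),(b),
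\[
n\varrho^2\lesssim\sum_{\tI}\big\{\chi(\Delta)^2+a_2|\chi(\Delta)|\big\}+n\bar a\varrho\lesssim\kappa n\varrho^2+a_2\sqrt{s_0n}\,\varrho+n\bar a\varrho .
\]
Hence $\varrho\lesssim b$. By (B4) and Lemma~\ref{lem:growth}(c), $\|\bar\Delta\|_F\lesssim b$ and $\|\Delta\|_\infty\lesssim\kappa\theta/\log d$.

\textbf{Part 3: the support.} Given $\hat L$, each entry of $\hat S$ minimizes the objective of its own cell. In an unobserved cell it is therefore zero. In a cell of $\cC$ we have $|g^o-w\Delta|\le\theta/4$. The objective at $S\ne0$ then exceeds that at zero by
\[
wS^2-2S(g^o-w\Delta)+q(|S|)\ge S^2-\theta|S|/2+\min\{\theta|S|,\theta^2\}>0 .
\]
In a corrupted cell, $\hat y=Y_i-\langle T_i,\hat L\rangle$ is within $\theta/2$ of the entry of $S_0$. The feasible choice $S=\hat y$ costs at most $2\theta^2$, so $|\hat S_{kl}-\hat y|\le\sqrt2\,\theta$. Thus $\|\hat S-S_0\|_\infty\le2\theta<s_{\min}$, and the supports coincide.

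\textbf{Part 4: $L^o$ is the oracle estimator.} Let $L$ be feasible in \eqref{eq:oracle} with $\RSS(L)\le\RSS(L^o)$. Then $\RSS(L)\le\RSS(L_0)$. Lemma~\ref{lem:cell}(a) with $S=0$, Lemma~\ref{lem:uniform} and (B3) show that $L$ satisfies \eqref{eq:local}. So Lemma~\ref{lem:growth} applies to $L$. Together with Lemma~\ref{lem:cell}(a), it gives $0\ge\RSS(L)-\RSS(L^o)\ge cn\varrho^2$. Hence $\varrho=0$ and $L=L^o$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
We have $r_0\le K_0$ and $s_0\le\alpha n$. So (B1)--(B3) hold for small $c'$ and large $C'$. Also $\bar a\le\sqrt2\,c'\sigma^2/(\zeta\sqrt d)$ and $b\le3c'\sigma/\sqrt d$, which gives (B4). Finally $b^2\lesssim\sigma^2/d\le\sigma^2d/n$.
\end{proof}

\begin{remark}\label{rem:unbounded}
Theorem~\ref{thm:oracle} remains true if the constraint on $S$ and the upper bound on $\|S_0\|_\infty$ are both dropped. Apart from feasibility, which becomes automatic, they were used only to bound the residuals in Lemma~\ref{lem:gap}. Without them, the residual of a corrupted cell at a minimizer is at most $\sqrt2\,\theta$ in absolute value. In a clean cell, comparison with $S=0$ bounds the absolute sum of residuals by $|g-w(\hat L-L_0)|\lesssim\zeta W$. These two bounds give the same estimate for the growth of the loss.
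\end{remark}

\end{document}
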